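# How Many Communities Can DER Find?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DER algorithm of Kozdoba and Mannor runs $k$-means on the random walk measures of a graph, starting from a random partition. We ask how large $k$ may be. On a stochastic block model with $N$ nodes, $k$ communities and average degree $d=N^{\alpha}$, where $\frac13<\alpha<\frac12$, there is a sharp threshold at $k=4\log d$, for every fixed walk length. Above it, almost no node ever leaves its initial cluster. Below it, apart from a discrete set of ratios $k/\log d$, DER stops after an explicit bounded number of iterations with every community intact. The communities then fall into the clusters like balls into bins, and a majority vote over $R$ runs recovers them with high probability if and only if $R\ge5$. The failure above the threshold holds for all $\alpha<\frac12$.

## 1 Introduction

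Iterative methods for community detection are often started from a random partition, so they must create their own correlation with the communities. DER [1] is such a method. It represents each node by the distribution of a short random walk, and clusters these distributions by $k$-means with a log-likelihood cost. Kozdoba and Mannor prove that one iteration recovers two planted communities when the average degree exceeds $N^{1/2+\epsilon}$. Their benchmarks, however, have between 25 and 200 communities. There they observe that a run tends to glue or split some communities, and they correct this by a vote over several runs, suggesting five.

In this paper we ask how many communities DER can handle. The obstacle is that a node contributes to the centre of its own cluster, and so prefers to stay there. Under a random start this preference amounts to $\sqrt k$ standard deviations of the noise, so only a fraction of about $e^{-k/4}$ of the nodes can respond to a small signal. One iteration amplifies their response by a factor of about $d$. This suggests that the outcome depends on whether $de^{-k/4}$ is large or small.

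We prove that it does. For $d$ polynomially smaller than $\sqrt N$ and $k\ge(4+\epsilon)\log d$, DER returns essentially its initial partition, however long it runs. For $k\le(4-\epsilon)\log d$ and $d\ge N^{1/3+\epsilon}$, under a genericity condition, we identify the output and the exact number of iterations. Each community moves as a whole to the cluster in which it was initially best represented. This gives the law of the gluing and shows that five is the least number of runs for which the vote succeeds.

Section 2 discusses earlier work and Section 3 recalls the algorithm. Section 4 states the main results, their limits and the plan of the proofs. Appendix A treats repeated runs, and Appendix B contains the proofs.

## 2 Literature review

The only earlier guarantee for DER that we know of is Theorem 5.1 of [1], which concerns two communities, walks of length one and a single iteration. Its reduction of the cost to counts of paths of length two is our starting point. Guarantees for related iterations with many communities, such as those of Lu and Zhou [2] and Wang et al. [3], assume an initial partition that is already substantially correct.

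The pull of a point on its own centre is known from comparisons of Lloyd's and Hartigan's methods [4, 5]. The results closest to our failure theorem are those of Silva-Sánchez and Lederman [6] and Lederman et al. [7]. They show that for two noisy Gaussians in very high dimension, nearly every partition is a fixed point of Lloyd's algorithm. Their argument is a union bound showing that no point moves. This cannot locate our threshold, since just above it polynomially many nodes do move, and one must show that the resulting cascade dies out. For this we use the sparsity of small subgraphs, a standard device (see [10]), together with an estimate specific to the logarithmic cost.

The growth of a random initial imbalance has been studied for majority dynamics, beginning with Benjamini et al. [8]. Goel and Sah [9] treat two opinions at all polynomial degrees. The view of this growth as the linear response of a Gaussian decision rule comes from that literature. Here the number of labels grows, and the response coefficient is exponentially small in it.

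Gluing and splitting also describe the local minima of Euclidean $k$-means on separated mixtures [11]. Voting by co-occurrence is known as evidence accumulation [12].

## 3 Algorithm

Let $G$ be a graph on a set $V$ of $N$ nodes, with adjacency matrix $A$, neighbourhoods $n_i$ and degrees $d_i$. Put $d(j,X)=|n_j\cap X|$. Let $T_{ij}=A_{ij}/d_i$, let $\pi(i)=d_i/\sum_jd_j$, and for a walk length $L$ set
$$W=\tfrac1L(T+\dots+T^L).$$
A node $i$ is represented by the row $w_i$ of $W$, and a set $S$ by the measure $\mu_S=\sum_{i\in S}\pi(i)w_i/\pi(S)$.

DER begins with a partition $C^0_1,\dots,C^0_k$ into sets of equal size, which we call the *start*. In [1] it is uniformly random. Write $x_t(i)=s$ when $i\in C^t_s$. Iteration $t+1$ gives every node $i$ a label $s$ that maximizes $\sum_jw_i(j)\log\mu_{C^t_s}(j)$. Ties are broken arbitrarily, empty clusters are discarded, and logarithms are natural.

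Since $d_iW_{ij}=d_jW_{ji}$, we have $\mu_S(j)=\pi(j)\,W1_S(j)/\pi(S)$. Hence $x_{t+1}(i)$ maximizes the *score*
$$F^t_i(s)=\frac{L^2d}{k}\sum_jW_{ij}\log\frac{\nu^t_s(j)}{\pi(C^t_s)},\qquad \nu^t_s=W1_{C^t_s}.\tag{1}$$
Here $d$ is the degree parameter of the model below, and the factor in front is only a normalization.

## 4 Analytic bounds

Let $P_1,\dots,P_k$ be communities of size $N/k$. Edges are independent, with probability $p$ inside a community and $q$ otherwise. Throughout, $L\ge1$ and $\lambda,\alpha\in(0,1)$ are fixed, and
$$q=\frac{(1-\lambda)d}{N},\quad p=q+\frac{\lambda kd}{N},\quad d=N^{\alpha+o(1)},\quad k\to\infty,\quad k=N^{o(1)}.\tag{2}$$
Thus a node has about $d$ neighbours, and about a fraction $\lambda$ of them lie in its own community. "With high probability" means with probability tending to one.

The start is chosen independently of $G$. Its *bias* is the table
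$$m(a,s)=\frac{|P_a\cap C^0_s|}{|P_a|}-\frac1k,$$
whose rows and columns sum to zero. We say that the start has *order* $\beta$ if both $\max|m(a,s)|$ and the smallest gap between the two largest entries of a row equal $N^{-\beta+o(1)}/d$. Let $\psi(a)$ be the label of the largest entry in row $a$. The *plurality partition* puts all of $P_a$ in cluster $\psi(a)$.

**Lemma 4.1.** *With high probability, the uniformly random start has order $\frac12-\alpha$.*

**Theorem 4.2.** *Let $\alpha<\frac12$, let the start have order $\beta>0$, and suppose that $\liminf k/\log d>4$. For every fixed $\epsilon>0$, with high probability at most $Ne^{-(1-\epsilon)k/4}$ nodes ever change their label.*

**Theorem 4.3.** *(i) Let $\alpha<\frac12$ and $k/\log d\to\kappa<4$, and put $\gamma=\alpha(1-\kappa/4)$. Let the start have order $\beta$, where*
$$0<\beta<\min\Big\{\frac\alpha2,\frac{1-\alpha}4\Big\},\qquad \beta/\gamma\notin\mathbb Z.\tag{3}$$
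*With high probability DER reaches the plurality partition after exactly $\lceil\beta/\gamma\rceil+1$ iterations, and stops there.*

*(ii) If $\alpha>\frac12$ and the start is uniformly random, the same holds with one iteration, for every $k$ allowed by (2).*

For the uniformly random start, the inequalities in (3) say exactly that $\frac13<\alpha<\frac12$. In this range the threshold is therefore $k=4\log d$, and below it the number of iterations is
$$1+\Big\lceil\frac{2-4\alpha}{\alpha(4-\kappa)}\Big\rceil .$$
Neither quantity depends on $L$ or $\lambda$. If $k\ge2\log N$, Theorem 4.2 applies for every $\alpha<\frac12$. The exponent $\frac12$ of [1] is thus the true threshold in the degree for that many communities.

Two cases are left open. We do not treat integer $\beta/\gamma$, and we do not prove success from the uniformly random start when $\alpha\le\frac13$. For such $\alpha$ the theorems still give the threshold $4\log d$ for starts that satisfy (3). An example is to label a fraction $N^{-\beta}/d$ of each community correctly and spread the rest evenly. Also, the small communities in the benchmarks of [1] lie far outside the regime (2).

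The proof has three steps. First, we show that the initial scores of a node $i$ are close to $e_{x_0(i)}+\xi_i$ plus a small signal, where $e_s$ is a coordinate vector and $\xi_i\sim\mathcal N(0,I_k/k)$. The $\xi_i$ can be taken independent on large sets of nodes. Second, above the threshold far fewer than $N/d$ nodes are close to moving, and we show that so small a set cannot dislodge as many others. Third, below the threshold we follow the signal, which gains a factor $N^{\gamma+o(1)}$ in each iteration until it decides every label.

## References

1. M. Kozdoba, S. Mannor. Overlapping communities detection via measure space embedding. arXiv:1504.06796.
2. Y. Lu, H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.
3. P. Wang, H. Liu, Z. Zhou, A. M.-C. So. Optimal non-convex exact recovery in stochastic block model via projected power method. arXiv:2106.05644.
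4. M. Telgarsky, A. Vattani. Hartigan's method: $k$-means clustering without Voronoi. AISTATS, 2010.
5. N. Slonim, E. Aharoni, K. Crammer. Hartigan's $K$-means versus Lloyd's $K$-means: is it time for a change? IJCAI, 2013.
6. D. Silva-Sánchez, R. R. Lederman. An observation on Lloyd's $k$-means algorithm in high dimensions. arXiv:2506.14952.
7. R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov, T. Bendory. The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.
8. I. Benjamini, S.-O. Chan, R. O'Donnell, O. Tamuz, L.-Y. Tan. Convergence, unanimity and disagreement in majority dynamics on unimodular graphs and random graphs. Stochastic Process. Appl. 126, 2016.
9. G. Goel, A. Sah. Majority dynamics on sparse random graphs. arXiv:2609.14957.
10. N. Alon, N. Kahale. A spectral technique for coloring random 3-colorable graphs. SIAM J. Comput. 26, 1997.
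11. W. Qian, Y. Zhang, Y. Chen. Structures of spurious local minima in $k$-means. arXiv:2002.06694.
12. A. Fred, A. Jain. Combining multiple clusterings using evidence accumulation. IEEE Trans. Pattern Anal. Mach. Intell. 27, 2005.
13. A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. Probab. Theory Related Fields 74, 1987.
14. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
15. R. Arratia, L. Goldstein, L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. Ann. Probab. 17, 1989.

## A Restarts and repeats

The repeats procedure of [1, Appendix A] runs DER from $R$ independent uniformly random starts. It picks a node and outputs as one cluster all remaining nodes that shared a cluster with it in at least $\lceil R/2\rceil$ runs. It removes these nodes and continues until none are left.

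**Theorem A.1.** *Let the starts be uniformly random. Assume the hypotheses of Theorem 4.3(i) with $\beta=\frac12-\alpha$, or those of Theorem 4.3(ii).*

*(a) For fixed $j\ge0$, with high probability $(e^{-1}/j!+o(1))k$ of the labels receive exactly $j$ communities in a single run. In particular, $(1-1/e+o(1))k$ clusters survive.*

*(b) For fixed $R$, the probability that the procedure returns exactly $P_1,\dots,P_k$ has the following limit.*

| $R$ | $1,2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|
| limit | $0$ | $e^{-3/2}$ | $e^{-3}$ | $1$ |

In the setting of Theorem 4.2 no fixed $R$ helps. Every cluster of every run contains only a fraction $(1+o(1))/k$ of each community, and every output cluster lies in a union of $R$ such clusters.

## B Proofs

### B.1 Lemma 4.1

Hoeffding's inequality for sampling without replacement gives $\max|m|\le kN^{-1/2}\log N$ with high probability.

Fix $a$ and $s\ne r$, and condition on $C^0_s\cup C^0_r$. Outside an event of superpolynomially small probability, this set contains $(2+o(1))N/k^2$ nodes of $P_a$. Then $|P_a\cap C^0_s|$ is hypergeometric with variance of order $N/k^2$, so its point probabilities are $O(k/\sqrt N)$. It is therefore within $\sqrt N/k^5$ of $|P_a\cap C^0_r|$ with probability $O(k^{-4})$. By a union bound over $a,s,r$, with high probability all gaps are at least $k^{-4}N^{-1/2}$. ∎

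### B.2 Preliminaries

Until Section B.6 the start is fixed. An event is *very likely* if, for every fixed $C$, it fails with probability $O(N^{-C})$, uniformly in the nodes, labels and sets involved. Estimates on random quantities are meant to hold very likely unless we say otherwise, so we may combine polynomially many of them.

We write $X=\tilde O(Y)$ if $|X|\le(k\log N)^CY$ for a constant $C$. For vectors and functions on $V$, this applies to every coordinate. The hidden factor is $N^{o(1)}$.

By Bernstein's inequality, a sum of independent centred variables bounded by $b$, with total variance $v$, is $\tilde O(\sqrt v+b)$. We also use the following result, in the coupling form given by Strassen's theorem.

**Theorem B.1** (Zaitsev [13]). *Let $S$ be a sum of independent centred vectors in $\mathbb R^k$ of norm at most $b$. For every $y>0$, $S$ can be coupled with a centred Gaussian vector $\Xi$ of the same covariance so that*
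$$\mathbb P(\|S-\Xi\|_2>y)\le Ck^{5/2}\exp\big(-y/(Ck^{5/2}b)\big),$$
*where $C$ is an absolute constant. In particular, one can arrange that $S=\Xi+\tilde O(b)$.*

Let $\bar A=\mathbb EA=(p_{ij})$ and $B=A-\bar A$. For a function $f$ on $V$, let $\bar f(i)$ be its average over the community of $i$, let $\langle f\rangle$ be its average over $V$, and let $\pi(f)=\sum_i\pi(i)f(i)$. Then $\bar Af=d(\lambda\bar f+(1-\lambda)\langle f\rangle)-pf$. For deterministic $f$ with $\|f\|_\infty\le1$, Bernstein's inequality gives
$$Bf=\tilde O(\sqrt d),\qquad d_i=d+\tilde O(\sqrt d),\qquad Tf=\lambda\bar f+(1-\lambda)\langle f\rangle+\tilde O(d^{-1/2}).\tag{4}$$
We often use that $T$ does not increase the sup norm and that $\pi(Tf)=\pi(f)$.

Put $z_s=1_{C^0_s}-1/k$ and $m_s=\bar z_s$, so that $m_s=m(a,s)$ on $P_a$ and $\langle m_s\rangle=0$. By (4), for fixed $n$,
$$T^nm_s=\lambda^nm_s+\tilde O(d^{-1/2}\|m_s\|_\infty),\qquad \pi(m_s)=\tilde O(d^{-1/2}\|m_s\|_\infty).\tag{5}$$

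For $X\subset V$ define vectors in $\mathbb R^k$ by
$$b^X_j(s)=\sum_{v\in C^0_s\setminus X}B_{jv},\qquad \zeta^X_u=\frac1d\sum_{j\notin X}B_{uj}\,b_j^{X\cup\{u\}},\qquad \zeta_u=\zeta_u^\emptyset .$$
Thus $\zeta_u$ is a centred count of the paths of length two from $u$ that do not return to $u$. For $j\ne u$, the vector $b_j^{X\cup\{u\}}$ is $\tilde O(\sqrt d)$ and involves no edge at $u$. Hence $\zeta_u=\tilde O(1)$.

Now expand
$$A^2z_s=B^2z_s+\bar ABz_s+\lambda d\,Am_s-pAz_s.$$
In the first term, the returning paths contribute $z_s(i)\sum_jB_{ij}^2$, and $\sum_jB_{ij}^2=d+\tilde O(\sqrt d+d^2/N)$. The second term is linear in the centred edge variables, with coefficients at most $2p$, so it is $\tilde O(d^{3/2}N^{-1/2})$. Applying (4) to the last two terms gives
$$A^2z_s(i)=d\Big(z_s(i)+\zeta_i(s)-\frac1k\sum_r\zeta_i(r)\Big)+\lambda^2d^2m_s(i)+\tilde O\big(\sqrt d+d^{3/2}(N^{-1/2}+\|m_s\|_\infty)\big).\tag{6}$$

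### B.3 The initial scores

In this section $\alpha<\frac12$ and $\max|m|\le1/d$. Set
$$\delta=d^{-1/2}+(d/N)^{1/4},\qquad\Lambda=(\lambda+\dots+\lambda^L)^2 .$$

**Lemma B.2.** *For fixed disjoint sets $J,X$ with $|J|\le2d$ and $|X|\le2\sqrt{Nd}$,*
$$\sum_{j\in J}b^X_j(s)b^X_j(r)=|J|\frac dk1_{s=r}+\tilde O(d^{3/2}).$$

*Proof.* Since $p|J|=o(1)$, we have $b^X_j-b_j^{X\cup J}=\tilde O(1)$. Replacing $X$ by $X\cup J$ therefore changes the sum by $\tilde O(d^{3/2})$. The vectors $b_j^{X\cup J}$, $j\in J$, are independent. Their coordinates are independent and centred, with variance $d/k+\tilde O(1+p|X|)=d/k+\tilde O(\sqrt d)$. Truncating the products at $\tilde O(d)$ changes their means negligibly, and Bernstein's inequality finishes the proof. ∎

**Lemma B.3.** *Let $Y$ be $\emptyset$, $\{i\}$ or $\{i\}\cup n_i$, and let $\mathcal F$ record which pairs meeting $Y$ are edges. Let $Z\subset V\setminus Y$ be determined by $\mathcal F$, with $|Z|\le\sqrt{Nd}$. On an extension of the probability space there are vectors $\xi_u$, $u\in Z$, which given $\mathcal F$ are independent with law $\mathcal N(0,I_k/k)$, and which satisfy $\zeta_u=\xi_u+\tilde O(\delta)$.*

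*Proof.* Consider fixed sets $X_0\subset X$ with $|X|\le2\sqrt{Nd}$, and a node $u\notin X_0$. Then
$$d(\zeta_u^{X_0}-\zeta_u^X)=\sum_{j\notin X_0\cup\{u\}}B_{uj}c_j,$$
where the $c_j$ involve no edge at $u$. We have $c_j=\tilde O(\sqrt d)$ for $j\in X$, and $c_j=\tilde O(1+\sqrt{p|X|})$ otherwise. Given the $c_j$, each coordinate of the sum has variance $\tilde O(d+d^2|X|/N)$. Thus $\zeta_u^{X_0}-\zeta_u^X=\tilde O(\delta)$.

This estimate concerns only $G-X_0$, so it remains valid when $X$ is chosen after exposing the pairs that meet $X_0$. Apply it along the chain $\emptyset\subset\{i\}\subset Y\subset Y\cup Z$, omitting $\{i\}$ if $Y=\emptyset$. We obtain $\zeta_u=\zeta^X_u+\tilde O(\delta)$ for $u\in Z$, where now $X=Y\cup Z$.

Condition on $\mathcal F$ and on $G-X$. The vectors $\zeta^X_u$, $u\in Z$, are then independent. Each is a sum of independent centred vectors of norm $\tilde O(d^{-1/2})$, with covariance
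$$\Sigma_u(s,r)=d^{-2}\sum_{j\notin X}p_{uj}(1-p_{uj})\,b^X_j(s)b^X_j(r).$$
Split each $P_a\setminus X$ into sets of size between $d/2$ and $2d$. The weight $p_{uj}$ is constant on each set, and $\sum_{j\notin X}p_{uj}(1-p_{uj})=d+\tilde O(\sqrt d)$. Lemma B.2 therefore gives $\Sigma_u=I_k/k+\tilde O(d^{-1/2})$.

By Theorem B.1, couple each $\zeta^X_u$, independently, with some $\Xi_u\sim\mathcal N(0,\Sigma_u)$ to within $\tilde O(d^{-1/2})$. Take $\xi_u=(k\Sigma_u)^{-1/2}\Xi_u$. On the exceptional conditionings, take fresh Gaussian vectors. ∎

**Lemma B.4.** *There are numbers $\Gamma_i$, not depending on $s$, such that*
$$F^0_i(s)=\Gamma_i+1_{x_0(i)=s}+\zeta_i(s)+\Lambda d\,m_s(i)+\tilde O(\delta).$$

*Proof.* Condition on $n_i$ and apply Lemma B.2 with $J=n_i$ and $X=\{i\}$. We have $B1=\sum_rb^\emptyset(r)$, $Bz_s=b^\emptyset(s)-\frac1kB1$ and $b^\emptyset_j-b_j^{\{i\}}=O(1)$. Bilinearity gives
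$$T[(Bz_s)(B1)]=\tilde O(\sqrt d),\qquad T[(Bz_s)^2]=\frac dk\Big(1-\frac1k\Big)+\tilde O(\sqrt d).\tag{7}$$
Since $Az_s=Bz_s+O(1)$, expanding $1/d_j$ around $1/d$ yields
$$Tz_s=\frac{Az_s}d-\frac{(Bz_s)(B1)}{d^2}+\tilde O(d^{-3/2}).$$
Apply $T$ and use (6) and (7):
$$d\,T^2z_s(i)=z_s(i)+\zeta_i(s)-\frac1k\sum_r\zeta_i(r)+\lambda^2d\,m_s(i)+\tilde O(d^{-1/2}).\tag{8}$$
Lemma B.3, with $Y=\{i\}$ and $Z=n_i$, shows that the average of $\zeta_u$ over $n_i$ is $\tilde O(\delta)$. Applying $T$ to (8) and using (5), we find for fixed $n\ge3$ that
$$d\,T^nz_s=\lambda^nd\,m_s+\tilde O(\delta),\qquad d\,\pi(z_s)=d\,\pi(T^3z_s)=\tilde O(\delta).\tag{9}$$

By (1),
$$F^0(s)=\frac{L^2d}k\big[W\log(1+kWz_s)-\log(1+k\pi(z_s))\big].$$
The second logarithm contributes $\tilde O(\delta)$. In the first, $Wz_s=Bz_s/(Ld)+\tilde O(1/d)$. By (7), its quadratic Taylor term contributes a quantity that is independent of $s$ up to $\tilde O(d^{-1/2})$. The remainder contributes $\tilde O(d^{-1/2})$. The linear term is $d\sum_{n,n'=1}^LT^{n+n'}z_s$, which is given by (8) and (9). ∎

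### B.4 Theorem 4.2

The set of nodes that move depends on the graph in a complicated way, so we use estimates that hold for all small sets at once.

**Lemma B.5.** *Fix $\chi>0$. There are constants $K,c>0$ such that, with high probability, every set $X$ with $|X|\le N^{1-\chi}/d$ satisfies:*

*(a) $\sum_{j:\,d(j,X)>K}d(j,X)\le K|X|$;*

*(b) at most $2d|X|/\log N$ nodes $j$ have $d(j,X)\ge2$;*

*(c) $\|T1_X\|_2^2=\tilde O(|X|/d)$, and $\|T^n1_X\|_2^2\le N^{-c}|X|/d$ for $2\le n\le L$.*

*Proof.* (a) Take an integer $K_0\ge\max\{2,4/\chi\}$ and put $K=4K_0$. A given set of size $z\le2N^{1-\chi}/d$ spans at least $K_0z$ edges with probability at most $(zp)^{K_0z}\le N^{-2z}$. With high probability no nonempty set of such a size does so. Then $\sum_{j\in J}d(j,X)\le2K_0|J\cup X|\le K|X|$ whenever $|J|\le|X|$. It follows that at most $|X|$ nodes have $d(j,X)>K$, and we may take these nodes as $J$.

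(b) For a given $X$ of size $x$, the number of such nodes outside $X$ is dominated by $\mathrm{Bin}(N,x^2p^2)$, whose mean is at most $xdN^{-\chi/2}$. It exceeds $xd/\log N$ with probability at most $2^{-xd/\log N}\le N^{-2x}$. Take a union bound over $X$.

(c) The matrix Bernstein inequality [14] gives $\mathbb P(\|B\|>y)\le2N\exp(-y^2/(2d+2y/3))$, so $\|B\|=\tilde O(\sqrt d)$. Also $\|\bar Af\|_2\le p\sqrt N\|f\|_1$. Hence, for all $f$,
$$\|Tf\|_2=\tilde O(d^{-1/2}\|f\|_2+N^{-1/2}\|f\|_1),\qquad\|Tf\|_1\le2\|f\|_1.$$
Iterating gives $\|T^n1_X\|_2=\tilde O(d^{-n/2}|X|^{1/2}+|X|N^{-1/2})$, which implies (c). ∎

*Proof of Theorem 4.2.* Put $M=Ne^{-(1-\epsilon)k/4}$. We may decrease $\epsilon$, so assume that $3(M+1)\le N^{1-\chi}/d$ for some $\chi>0$. Choose a small $\theta>0$ with $(1-2\theta)^2>1-\epsilon$.

Call $i$ *weak* if $F^0_i(x_0(i))-F^0_i(r)<\theta$ for some $r\ne x_0(i)$, and *strong* otherwise. By Lemmas B.3 and B.4 and the Gaussian tail bound, the number $n_0$ of weak nodes satisfies
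$$\mathbb En_0\le Nke^{-(1-2\theta)^2k/4}+o(1).$$
As $n_0$ is an integer, $\mathbb P(n_0>M)\le\mathbb En_0/\max\{M,1\}\to0$. Assume from now on that $n_0\le M$ and that the conclusions of Lemma B.5 hold. By (4) we may also assume that $d_i\sim d$ and $\nu^0_s(j)\sim1/k$ uniformly, so that $W_{ij}\le2W_{ji}$.

We show that at most $n_0$ strong nodes ever move. This bounds the total by $2M$, which suffices because $\epsilon$ is arbitrary.

Suppose not, and let $t+1$ be the first time by which more than $n_0$ strong nodes have moved. Let $U$ consist of $n_0+1$ of them. Let $X$ consist of $U$ and all nodes that have moved by time $t$. Then $|X|\le3|U|$, so Lemma B.5 applies to $X$.

For $i\in U$, let its first move be from $s_i=x_0(i)$ to $r_i$, at iteration $\tau_i+1$. Then $F_i^{\tau_i}(r_i)\ge F_i^{\tau_i}(s_i)$. The partition at time $\tau_i$ differs from the start only on $X\setminus\{i\}$, so the changes in the volumes $\pi(C_s)$ affect (1) by $O(d|X|/N)=o(1)$. Since $i$ is strong, summing over $U$ gives
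$$\frac{\theta k|U|}{2L^2d}\le\sum_j\sum_{i\in U}W_{ij}\Big[\log\frac{\nu^{\tau_i}_{r_i}(j)}{\nu^0_{r_i}(j)}+\log\frac{\nu^0_{s_i}(j)}{\nu^{\tau_i}_{s_i}(j)}\Big].\tag{10}$$
We show that the right side is at most $o(k|X|/d)$, which is a contradiction. Put
$$f=W1_X,\qquad f_1=T1_X,\qquad f_2=(T^2+\dots+T^L)1_X,$$
so that $Lf=f_1+f_2$. Call $j$ *light* if $f(j)\le k^{-2}$, and *heavy* otherwise.

*Light nodes.* Each logarithm in (10) is at most $2k\,W1_{X\setminus\{i\}}(j)$. The contribution of $j$ is therefore at most
$$8k\sum_{i,u\in X,\ i\ne u}W_{ji}W_{ju}\le8k\big(f_1(j)^21_{d(j,X)\ge2}+2f_1(j)f_2(j)+f_2(j)^2\big).$$
By Lemma B.5(c) and Cauchy–Schwarz, the last two terms in the bracket sum over $j$ to $o(|X|/d)$. In the first term, the nodes with $d(j,X)\le K$ give $O(|X|/(d\log N))$ by part (b). The remaining light nodes give $O(k^{-2}|X|/d)$ by part (a), since $f_1(j)\le Lk^{-2}$. The total is $o(k|X|/d)$.

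*Heavy nodes.* If $f_1(j)\ge f_2(j)$, then $f(j)\le2f_1(j)$ and $d(j,X)=d_jf_1(j)>K$. Otherwise $f(j)\le k^2f(j)^2\le4k^2f_2(j)^2$. Parts (a) and (c) therefore give
$$\sum_{j\text{ heavy}}f(j)=O(|X|/d).\tag{11}$$
The first logarithm in (10) is at most $\log2k$, so it contributes at most $2f(j)\log2k$ at $j$.

The second logarithm can be much larger, because a label may almost disappear around $j$. To bound it, fix $j$ and $s$. Put $\nu=\nu^0_s(j)$ and $y=W1_{X\cap C^0_s}(j)$. We claim that
$$\sum_{i\in U\cap C^0_s}W_{ji}\log^+\frac{\nu}{\nu_s^{\tau_i}(j)}\le2y.\tag{12}$$
If $y\le\nu/2$, then $\nu_s^{\tau_i}(j)\ge\nu/2$ and (12) is clear. Otherwise, list $U\cap C^0_s$ in decreasing order of $\tau_i$, and let $y_l$ be the sum of $W_{ji}$ over the first $l$ nodes. Just before the $l$-th node first moves, all these $l$ nodes still have label $s$. The left side of (12) is thus at most
$$\sum_l(y_l-y_{l-1})\log\frac\nu{y_l}\le\int_0^\nu\log\frac\nu x\,dx=\nu\le2y.$$

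Summing (12) over $s$ shows that the second logarithm contributes at most $4f(j)$ at $j$. By (11), the heavy nodes contribute at most $O(|X|\log k/d)=o(k|X|/d)$. ∎

### B.5 Theorem 4.3

Put $\omega=e^{-k/4}$. We first study a single node with exactly Gaussian scores. Let $v=e_s+\xi$ with $\xi\sim\mathcal N(0,I_k/k)$. Let $H\in\mathbb R^k$ have sum zero and $\|H\|_\infty\le h\le1/k$. Define
$$\Psi_0=\operatorname{argmax}(v+H),\qquad\Psi_1=\begin{cases}\operatorname{argmax}v&\text{if }\operatorname{argmax}v\ne s,\\ \operatorname{argmax}(v+H)&\text{otherwise.}\end{cases}$$
The rule $\Psi_0$ will describe the first iteration. The rule $\Psi_1$ will describe later ones, in which a node that has already moved is held by its new cluster.

**Lemma B.6.** *(a) For $b\in\{0,1\}$, $\mathbb P(\Psi_b\ne s)=\tilde O(\omega)$. For $\eta\le1/k$, the two largest coordinates of $v+H$ are within $\eta$ of each other with probability $\tilde O(\omega\eta)$.*

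*(b) There are numbers $\rho_0,\rho_1$, depending only on $k$, with $\omega\le\rho_b=\tilde O(\omega)$ for large $k$, such that for uniformly random $s$,*
$$\mathbb P(\Psi_b=r)=\tfrac1k+\rho_bH(r)+\tilde O(\omega h^2).$$

*Proof.* The first assertion is the Gaussian tail bound. For $r\ne r'$, put $D=v(r')-v(r)$ and $M=(v(r)+v(r'))/2$, and let $M^*$ be the largest of the other coordinates. These three variables are independent. The density $\varphi$ of $D$ satisfies $\varphi(x)=\varphi(0)(1+O(k|x|))$ for $|x|\le3/k$. We claim that
$$\varphi(0)\,\mathbb P(M-M^*\ge-3/k)=\tilde O(\omega),\qquad\varphi(0)\,\mathbb P(|M-M^*|\le3h)=\tilde O(\omega h).\tag{13}$$

If $s\in\{r,r'\}$, then $\varphi(0)=\omega\sqrt{k/(4\pi)}$ and $M$ has density at most $\sqrt k$, which proves (13). Otherwise $\varphi(0)\le\sqrt k$ and $M-v(s)\sim\mathcal N(-1,3/(2k))$. Both the tail of this variable beyond $-3/k$ and its density on $[-3/k,3/k]$ are $\tilde O(e^{-k/3})$. The remaining coordinates are independent of $(M,v(s))$ and have densities at most $\sqrt k$. A union bound over the coordinate that attains $M^*$ proves (13) again.

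If $r,r'$ are the two largest coordinates of $v+H$ and are within $\eta$, then $M\ge M^*-2h$, and $D$ lies in a fixed interval of length $2\eta$ inside $[-3/k,3/k]$. This gives (a).

Next consider the event that $\operatorname{argmax}v=r'$ and $\operatorname{argmax}(v+H)=r$. It implies that $0\le D\le H(r)-H(r')$ and $M-M^*\ge-3h$. It is implied by $0<D<H(r)-H(r')$ together with $M-M^*>3h$. By (13), its probability is
$$\varphi(0)\,\mathbb P(M>M^*)\,(H(r)-H(r'))_++\tilde O(\omega h^2).$$
Write $\rho$ for the coefficient when $s\in\{r,r'\}$, and $\rho'$ for it otherwise. In the first case $\mathbb P(M>\frac12)=\frac12$ and $\mathbb P(M^*<\frac12)\to1$, so $\rho\ge\omega$ for large $k$.

For uniform $s$, the label $\operatorname{argmax}v$ is uniform. Up to $\tilde O(\omega h^2)$, passing from it to $\Psi_b$ transfers mass $\frac1k\rho_b(H(r)-H(r'))_+$ from $r'$ to $r$, where $\rho_0=2\rho+(k-2)\rho'$ and $\rho_1=\rho$. The net gain of $r$ is $\frac1k\rho_b\sum_{r'}(H(r)-H(r'))=\rho_bH(r)$. ∎

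*Proof of Theorem 4.3(i).* For $t\ge1$ put $\Psi_t=\Psi_1$ and $\rho_t=\rho_1$. Define deterministic signals by
$$H_0(i,s)=\Lambda d\,m_s(i),\qquad H_{t+1}=\Lambda d\rho_tH_t,\qquad h_t=\max|H_t|.$$
Let $g=d\omega=N^{\gamma+o(1)}$ and $t^*=\lceil\beta/\gamma\rceil$. Then $h_t=N^{t\gamma-\beta+o(1)}$. By (3), the ratio $\delta/h_0$ is polynomially small, $h_t$ is polynomially small for $t<t^*$, and $h_{t^*}$ is polynomially large.

**Claim B.7.** *For each $t\le t^*$ there is $c>0$ such that, for all $i$ and $s$, we have $T1_{C^t_s}(i)=1/k+O(N^{-c})$ and*
$$F^t_i(s)=\Gamma_i+1_{x_t(i)=s}+\zeta_i(s)+H_t(i,s)+O(N^{-c}h_t).\tag{14}$$

For $t=0$ this follows from (4) and Lemma B.4. Assume it at all times up to some $t<t^*$. Put $\eta=N^{-c'}h_t$, with $c'>0$ so small that each of the following is polynomially smaller than $\eta$: the number $\delta$, the number $h_t^2$, the signals $h_\tau$ with $\tau<t$, and the errors in (14) up to time $t$. Let $\Delta_r=1_{C^{t+1}_r}-1_{C^0_r}$.

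*Step 1: the labels follow the Gaussian rule.* Take $Y$, $Z$ and $\xi_u$ as in Lemma B.3. For $u\in Z$, evaluate $\Psi_t$ with $s=x_0(u)$, $v=e_s+\xi_u$ and $H=H_t(u,\cdot)$. Call $u$ *undecided* if the two largest coordinates of $v$, or of $v+H$, are within $\eta$.

If $u$ is not undecided, then $x_{t+1}(u)=\Psi_t$. For $t=0$ this is immediate from (14). For $t\ge1$ there are two cases.

- If $\operatorname{argmax}v=s$, then by (14) the node keeps its label for $t$ iterations and then takes the label $\operatorname{argmax}(v+H)$.
- If $\operatorname{argmax}v=r\ne s$, the node moves to $r$ in the first iteration. Its scores are then $\Gamma_u+e_r+\xi_u+o(1)$. Since $r$ also maximizes $\xi_u$, it stays at $r$ through time $t+1$.

Define the deterministic function $\Phi_r(u)=\mathbb P(\Psi_t=r)-1_{x_0(u)=r}$ on $V$, with the same $s$ and $H$. By Lemma B.6 and $\max|m|\le1/d$, we have $\Phi_r=\tilde O(\omega)$ and $\bar\Phi_r=\rho_tH_t(\cdot,r)+\tilde O(\omega\eta)$. Hence (4) and (5) give
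$$T^n\Phi_r=\lambda^n\rho_tH_t(\cdot,r)+\tilde O(\omega\eta),\qquad n=1,2.\tag{15}$$

By Lemma B.6(a) and independence, $\tilde O(|Z|\omega\eta+1)$ nodes of $Z$ are undecided. For weights $Q_u=\tilde O(1)$ determined by $\mathcal F$, Bernstein's inequality now yields
$$\sum_{u\in Z}Q_u(\Delta_r-\Phi_r)(u)=\tilde O\big(|Z|\omega\eta+\sqrt{|Z|\omega}+1\big),\qquad\sum_{u\in Z}|\Delta_r(u)|=\tilde O(|Z|\omega+1).\tag{16}$$
These are statements about the graph alone, so we may use them for polynomially many sets $Z$ at once.

*Step 2: one step of the walk.* Take $Y=\{i\}$, $Z=n_i$ and $Q_u=1$. Since $g\ge1$, (15) and (16) give
$$T\Delta_r=\tilde O(\theta),\quad\text{where }\theta=\omega h_t+\sqrt{\omega/d},\qquad\text{and}\qquad\sum_{u\in n_i}|\Delta_r(u)|=\tilde O(g).\tag{17}$$
As $\theta$ is polynomially small, this proves the first part of the claim at time $t+1$.

*Step 3: two or more steps.* Take $Y=\{i\}\cup n_i$ and $Q_u=d^2(T^2)_{iu}$. These weights are determined by $\mathcal F$. We have $Q_i=d+\tilde O(\sqrt d)$. For $u\ne i$ we have $Q_u=\tilde O(1)$, because two nodes have at most $Np^2=o(1)$ common neighbours in expectation.

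At most $2d^2$ nodes outside $Y$ have $Q_u\ne0$. Split them into $O(1+d^{3/2}N^{-1/2})=O(d\delta^2)$ sets of size at most $\sqrt{Nd}$. Summing (16) over these sets and using Cauchy–Schwarz gives
$$\sum_{u\notin Y}Q_u(\Delta_r-\Phi_r)(u)=\tilde O\big(dg\eta+d\delta\sqrt g+d\delta^2\big)=\tilde O(dg\eta).$$
The nodes of $n_i$ add $\tilde O(g)$, by (17). The node $i$ adds $d\Delta_r(i)+\tilde O(\sqrt d+g)$. Together with (15), this shows that
$$d\,T^2\Delta_r=\Delta_r+\lambda^2d\rho_tH_t(\cdot,r)+\tilde O(g\eta).\tag{18}$$
Apply $T$ to (18), and use (5), (17) and $\theta\le\omega+d^{-1/2}=O(g\eta)$. For fixed $n\ge3$ we obtain
$$d\,T^n\Delta_r=\lambda^nd\rho_tH_t(\cdot,r)+\tilde O(g\eta),\qquad d\,\pi(\Delta_r)=\tilde O(g\eta).\tag{19}$$

*Step 4: the new scores.* We have $W\Delta_r=\tilde O(\theta)$ and $1/\nu^0_r=k+\tilde O(d^{-1/2})$. Expanding the logarithms in (1) gives
$$F^{t+1}(r)-F^0(r)=L^2d\,W^2\Delta_r+\tilde O\big(d\theta^2+\sqrt d\,\theta+d|\pi(\Delta_r)|\big).$$
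The error is $\tilde O(g\eta)$, since $d\theta^2\le2gh_t^2+2\omega$ and $\sqrt d\,\theta\le2gd^{-1/2}$. By (18) and (19), the main term is $\Delta_r+H_{t+1}(\cdot,r)+\tilde O(g\eta)$. Finally, $g\eta$, $h_0$ and $\delta$ are all polynomially smaller than $h_{t+1}$. Lemma B.4 now gives (14) at time $t+1$, and the claim is proved.

At time $t^*$, the largest entry of $H_{t^*}(i,\cdot)$ for $i\in P_a$ is at $\psi(a)$, and it leads by $h_{t^*}N^{-o(1)}$. This dominates all other terms of (14) that depend on the label. Iteration $t^*+1$ therefore produces the plurality partition. No earlier iteration does, because $T1_{C^t_s}=o(1)$ for $t\le t^*$, whereas $T1_{P_a}\ge\lambda-o(1)$ on $P_a$.

It remains to show that DER stops. Put $\lambda_L=(\lambda+\dots+\lambda^L)/L$. Let $S$ be a nonempty union of communities, and let $f=\lambda_L\frac N{|S|}1_S+1-\lambda_L$, so that $\langle f\rangle=1$. By (4), applied to the indicators of the communities, $W1_S/\pi(S)=f+\tilde O(d^{-1/2})$. The score of $S$ at $i$, divided by $L^2d/k$, is thus
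$$\lambda_L\log f(i)+(1-\lambda_L)\langle\log f\rangle+o(1).$$
For $i\in S$ the main term equals $\langle f\log f\rangle\ge0$. For $i\notin S$ it is at most the negative constant $\lambda_L\log(1-\lambda_L)$, since $\langle\log f\rangle\le0$. Hence every partition into unions of communities is a fixed point. This paragraph is valid for every $\alpha$. ∎

*Proof of Theorem 4.3(ii).* By Lemma 4.1, we may assume that $d\max|m|\le\sqrt d$ and that the gaps in the rows of $dm$ are polynomially large. Then $Az_s=\tilde O(\sqrt d)$ and $Tz_s=Az_s/d+\tilde O(1/d)$. By (5) and (6), $d\,T^nz_s=\lambda^nd\,m_s+\tilde O(1)$ for fixed $n\ge2$, and $d\,\pi(z_s)=\tilde O(1)$. Since $Wz_s=\tilde O(d^{-1/2})$, expanding (1) gives $F^0(s)=\Lambda d\,m_s+\tilde O(1)$. The first iteration therefore produces the plurality partition, which is a fixed point. ∎

### B.6 Theorem A.1

By Lemma 4.1 and Theorem 4.3, with high probability each run returns its plurality partition. It remains to study $\psi$ for a uniformly random start. We leave $\psi(a)$ undefined in case of a tie.

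*A coupling.* Give the nodes independent uniform labels, and let $\psi'(a)$ be the most frequent label in $P_a$, with ties broken at random. Then $\psi'$ is a uniformly random map of $\{1,\dots,k\}$ to itself. Remove a random set of surplus nodes from each overfull class, and distribute these nodes at random among the vacancies. By symmetry, the result is a uniformly random start.

With high probability, at most $\sqrt{N/k}\log k$ nodes enter or leave each class. Given their number, these nodes form a uniform subset of $V$. So with high probability every count $|P_a\cap C_s|$ changes by at most $2\sqrt N\,k^{-3/2}\log k$.

By Theorem B.1, the original counts in $P_a$ equal $\sqrt N/k$ times independent standard normal variables, up to a common shift and an error $\tilde O(1)$. The gap between the two largest of $k$ such variables is of order $(\log k)^{-1/2}$ in probability, which is much more than $k^{-1/2}\log k$. Therefore
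$$\mathbb P(\psi(a)\ne\psi'(a))=o(1).\tag{20}$$
Part (a) follows from the corresponding statement for $k$ balls in $k$ bins.

*Gluing a pair.* For $a\ne b$, let $E_{ab}$ be the event that $\psi(a)$ and $\psi(b)$ are defined and equal. Let $E'_{ab}$ be the same event for $\psi'$, so that $\mathbb P(E'_{ab})=1/k$.

We first show that $\mathbb P(E_{ab})\le1/k$. Condition on the labels in $P_a$, with $\psi(a)=s$. The labels in $P_b$ are drawn without replacement from the remaining places in the clusters, and $s$ has the fewest places left. For any $r\ne s$, exchange the places of $s$ with equally many places of $r$. This preserves the law of the sample, and it turns a sample with strict plurality $s$ into one with strict plurality $r$. So $s$ is the least likely value of $\psi(b)$, as required.

Next, $\sum_{b\ne a}1_{E'_{ab}}$ has second moment at most 2. By Cauchy–Schwarz, (20) and symmetry, $\mathbb P(E'_{ab}\setminus E_{ab})=o(1/k)$. Together with the upper bound, this gives
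$$\mathbb P(E_{ab}\,\triangle\,E'_{ab})=o(1/k).\tag{21}$$

*The vote.* The procedure returns the planted partition exactly when no two communities are glued in $\lceil R/2\rceil$ or more runs. Indeed, if such a pair exists, the first output cluster that meets it contains at least two communities. The converse is clear.

For $R\le2$, such a pair exists with high probability, by part (a). For $R\ge5$, one exists with probability at most $\binom k2\binom R3k^{-3}\to0$.

For $R\in\{3,4\}$, (21) lets us replace $\psi$ by $\psi'$ in every run, at a cost of $k^2\cdot O(1/k)\cdot o(1/k)=o(1)$ in probability. A given pair is then glued at least twice with probability $(1+o(1))\binom R2k^{-2}$. These events are pairwise independent, and each is independent of the family of events for pairs disjoint from it.

By the Chen–Stein bound [15], the probability that none of them occurs differs from $e^{-\mu}$, where $\mu$ is their expected number, by at most $\sum\mathbb P(E)\mathbb P(E')+\sum\mathbb P(E\cap E')$. Both sums run over events whose pairs share a community, with $E\ne E'$ in the second. They are $O(k^3\cdot k^{-4})$. Since $\mu\to\frac12\binom R2$, the limits are $e^{-3/2}$ and $e^{-3}$. ∎
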